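# A Short Consistency Proof for Isolation Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short bias-variance analysis of the Isolation Kernel Density Estimator (`IKDE`) of Ting, Washio, Wells and Zhang. Their consistency theorem is false as printed: the kernel meant to have mass one has mass $c_d>1$, where $c_d$ depends only on the dimension. After dividing by $c_d$, we prove both of their bounds under the same hypothesis and with no larger constants. Consistency follows everywhere except on the boundary of the support, where it can fail. The proof rests on one integral and its derivative, and it needs no extreme value theory. We also settle the theorem for the printed normalization: its variance claims are true and its bias claims are false.**

***Index Terms*—Isolation Kernel, Kernel Density Estimation, Poisson-Voronoi Tessellation, Consistency**

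## I. Introduction

Isolation Kernel measures the similarity of two points by the probability that a random partition puts them in the same cell [3], [4]. Ting, Washio, Wells and Zhang [1] use it to build a fast density estimator called `IKDE`. Their main theorem concerns Voronoi partitions with uniformly spread centers. It bounds the bias and variance of `IKDE` for a Lipschitz density, and concludes that the estimator is consistent.

The analysis faces two difficulties: (a) the cell containing a given point tends to be larger than a typical cell; and (b) the radius and the volume of that cell are dependent.

Three lines of work bear on these difficulties. First, the argument in [1] expands two moments of the kernel over partitions and pairs of partitions. It then invokes an extreme value theorem for Voronoi radii [5]. It does not account for (a) or (b).

Second, forest estimators divide the count in each cell by the volume of that cell. O'Reilly and Tran [6] prove consistency for STIT tessellations. Biscio and Lavancier [7] obtain rates in intensity estimation for a class that includes Poisson-Voronoi tessellations. The division avoids both difficulties, but it gives a different estimator, since `IKDE` never computes a cell volume.

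Third, stochastic geometry has long understood (a). Gilbert [8] expressed the second moment of the cell volume as an integral involving the union of two balls. Devroye, Györfi, Lugosi and Walk [9] studied this moment in all dimensions.

Our observation is that Gilbert's integral also resolves (b). Its value is the mass of the kernel, and its derivative bounds the bandwidth. We make three contributions:

1) Correcting the normalizing constant of `IKDE`.
2) Proving the bounds of [1, Theorem 1] for the corrected estimator by a short argument, which also gives an explicit bandwidth.
3) Proving the variance claims, and disproving the bias claims, for the estimator exactly as printed.

Section II recalls the claims of [1], and Section III derives the integral. The estimator and its analysis are in Sections IV and V. A discussion and conclusions follow.

## II. Kernel Density Estimation

Let $Y$ be an i.i.d. sample from a density $\rho_Y$ on $\mathbb{R}^d$ which vanishes outside its support $\mathcal{X}_Y$. A kernel $K$ gives the estimate $|Y|^{-1}\sum_{y\in Y}K(x,y)$. Its bias at $x$ is its expectation minus $\rho_Y(x)$. We write $|\cdot|$ for both sample size and volume, and $\|\cdot\|$ for the Euclidean norm.

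### A. The Poisson-Voronoi model

We use the model of [1, Section V]. Fix a region $\mathcal{X}_U\supseteq\mathcal{X}_Y$ of finite volume and a sharpness parameter $\psi$. The Voronoi centers form a homogeneous Poisson process $\Pi$ on $\mathbb{R}^d$ of intensity
$$\lambda=\psi/|\mathcal{X}_U|.$$
Each fixed point $x$ almost surely lies in exactly one cell, denoted by $\theta(x)$.

**Definition 1.** *The Isolation Kernel of this model is $\kappa_\psi(x,y)=P(y\in\theta(x))$.*

This kernel depends on $x,y$ only through $\|x-y\|$. Let $R_{max}$ be any random variable that is at least the radius of some ball containing $\theta(x)$. This covers the circumscribed radius of $\theta(x)$, as used in [1, Eq. (8)]. It also covers the maximum of such radii over any family of cells that includes $\theta(x)$.

### B. The published claims

The estimator in [1] is
$$\bar f_\psi(x|Y)=\frac{\lambda}{|Y|}\sum_{y\in Y}\kappa_\psi(x,y),$$
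where the factor $\lambda$ is meant to give the kernel mass one. For $\rho_Y$ that is $L_Y$-Lipschitz on $\mathcal{X}_Y$, Theorem 1 of [1] asserts
$$Bias\le 2L_Y\mathbb{E}[R_{max}],\tag{1}$$
$$Var\le\frac{\psi+2}{|Y||\mathcal{X}_U|}\big(\rho_Y(x)+2L_Y\mathbb{E}[R_{max}]\big).\tag{2}$$
It also asserts that the bias and variance vanish when $|Y|\to\infty$ with $\psi\propto|Y|^\alpha$ and $0<\alpha<1$.

## III. Isolation Kernel as an Integral

We use two standard facts about $\Pi$. A set of volume $v$ contains no center with probability $e^{-\lambda v}$. For measurable $g\ge0$, the Mecke equation [10, Theorem 4.1] states
$$\mathbb{E}\sum_{z\in\Pi}g(z,\Pi)=\lambda\int\mathbb{E}\,g(z,\Pi\cup\{z\})\,dz.\tag{3}$$

The cell of a center $z$ contains both $0$ and $y$ exactly when no center lies in the open balls $B(0,\|z\|)$ and $B(y,\|y-z\|)$. Let $W(y,z)$ be the volume of their union. The two facts give Gilbert's formula [8]:
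$$\kappa_\psi(0,y)=\lambda\int e^{-\lambda W(y,z)}\,dz.\tag{4}$$
Since $W(sy,sz)=s^dW(y,z)$ for $s>0$, rescaling $y$ and $z$ gives
$$\iint e^{-\lambda W}\,dy\,dz=\frac{c_d}{\lambda^2},\qquad\text{where } c_d=\iint e^{-W}\,dy\,dz.\tag{5}$$

**Lemma 1.** *$\int\kappa_\psi(x,y)\,dy=c_d/\lambda$, and $1<c_d\le2$.*

*Proof.* The identity follows from (4) and (5). Let $a$ and $b$ be the volumes of the two balls. Then $\max(a,b)\le W\le a+b$, and the second inequality is strict unless $z$ lies on the segment $[0,y]$. The map $(y,z)\mapsto(a,b)$ carries Lebesgue measure to Lebesgue measure on $(0,\infty)^2$. Hence
$$1=\iint e^{-a-b}\,da\,db<c_d\le\iint e^{-\max(a,b)}\,da\,db=2.\qquad\square$$

The constant $c_d$ is the second moment of the typical cell volume at unit intensity, and these bounds on it are known. Its first values are $c_1=3/2$, $c_2\approx1.280$ and $c_3\approx1.179$, and it tends to $1$ as $d$ grows [8], [9].

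## IV. The Normalized Estimator

By Lemma 1, the only multiple of $\kappa_\psi$ with mass one is
$$K_\psi(x,y)=\frac{\lambda}{c_d}\,\kappa_\psi(x,y).$$
It satisfies $0\le K_\psi\le\lambda$. The correctly normalized `IKDE` is therefore
$$\hat f_\psi(x|Y)=\frac1{|Y|}\sum_{y\in Y}K_\psi(x,y)=\frac{\bar f_\psi(x|Y)}{c_d}.$$

## V. Normalized IKDE Is Consistent

### A. Bandwidth, bias and variance

Let $\omega$ be the volume of the unit ball, and let $h$ be the radius of a ball of volume $1/\lambda$:
$$h=(\lambda\omega)^{-1/d}=\big(|\mathcal{X}_U|/(\omega\psi)\big)^{1/d}.$$
The first proposition shows that $h$ acts as a bandwidth.

**Proposition 1.** $\int\|y-x\|\,K_\psi(x,y)\,dy\le2h$.

*Proof.* Take $x=0$. The radii of the two balls sum to at least $\|y\|$. Shrink the balls about their centers until their radii $r,s$ sum to exactly $\|y\|$. They are then disjoint, so
$$W\ge\omega(r^d+s^d)\ge2\omega\Big(\frac{\|y\|}{2}\Big)^d=\frac2\lambda\Big(\frac{\|y\|}{2h}\Big)^d.$$
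The Laplace transform (5) is finite for every $\lambda>0$, so we may differentiate it in $\lambda$. This gives $\iint We^{-\lambda W}dy\,dz=2c_d/\lambda^3$. By (4),
$$\int\Big(\frac{\|y\|}{2h}\Big)^dK_\psi(0,y)\,dy\le\frac{\lambda^3}{2c_d}\iint We^{-\lambda W}\,dy\,dz=1.$$
Jensen's inequality for the probability density $K_\psi(0,\cdot)$ finishes the proof. □

The second proposition serves only to express our bounds in the form (1) and (2).

**Proposition 2.** $h\le\mathbb{E}[R_{max}]$.

*Proof.* Let $C$ be the cell of $0$ in $\Pi\cup\{0\}$. We have $\lambda|\theta(x)|\le(R_{max}/h)^d$. By (3) and translation invariance,
$$\mathbb{E}\Big[\Big(\frac h{R_{max}}\Big)^d\Big]\le\mathbb{E}\frac1{\lambda|\theta(x)|}=\mathbb{E}\int\frac{\mathbb{1}(x-z\in C)}{|C|}\,dz\le1.$$
Now apply Jensen's inequality to the convex function $r\mapsto r^{-d}$. □

**Theorem 1.** *Let $\rho_Y$ be $L_Y$-Lipschitz on $\mathcal{X}_Y$. For every $d\ge1$, $\psi>0$ and $x\in\mathcal{X}_Y$,*
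$$Bias[\hat f_\psi(x|Y)]\le2L_Yh,\qquad Var[\hat f_\psi(x|Y)]\le\frac{\psi}{|Y||\mathcal{X}_U|}\big(\rho_Y(x)+2L_Yh\big).$$
*In particular, $\hat f_\psi$ satisfies (1) and (2).*

*Let $|Y|\to\infty$ with $\psi\propto|Y|^\alpha$ and $0<\alpha<1$. Then the variance tends to $0$ at every $x\in\mathbb{R}^d$, and the bias tends to $0$ at every $x\notin\partial\mathcal{X}_Y$.*

*If $\rho_Y$ is $L_Y$-Lipschitz on all of $\mathbb{R}^d$, then all these conclusions hold at every $x\in\mathbb{R}^d$, with $|Bias|$ in place of $Bias$.*

Appendix A contains the few remaining lines of proof.

The boundary exception is necessary when $\rho_Y$ is Lipschitz only on its support. For the uniform density on $[0,1]$, symmetry of the kernel gives $\mathbb{E}\hat f_\psi(0|Y)\le1/2$, while $\rho_Y(0)=1$.

### B. Relation to the printed estimator

Since $\bar f_\psi=c_d\hat f_\psi$, Theorem 1 shows that
$$Bias[\bar f_\psi(x|Y)]\to(c_d-1)\rho_Y(x)\qquad(x\notin\partial\mathcal{X}_Y),$$
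while its variance tends to $0$. Thus, in every dimension, **the printed estimator is inconsistent at every interior point of positive density**. On the line it converges to $\frac32\rho_Y(x)$. Bound (1) fails for it as well: the uniform density on a cube has $L_Y=0$, yet the limiting bias inside the cube is $(c_d-1)\rho_Y(x)>0$.

The Poisson model is not the cause. Suppose instead that exactly $\psi\ge2$ centers are drawn uniformly from $\mathcal{X}_U=\mathcal{X}_Y=[0,1]^d$, and that $\rho_Y=1$ there. The cell volumes $v_1,\dots,v_\psi$ within the cube sum to $1$ and are not almost surely equal. By the Cauchy-Schwarz inequality,
$$\int_{[0,1]^d}\mathbb{E}\bar f_\psi(x|Y)\,dx=\psi\,\mathbb{E}\sum_iv_i^2>1.$$
The bias is therefore positive somewhere, which again contradicts (1).

The variance bound needs no correction.

**Proposition 3.** *For $x\in\mathcal{X}_Y$, the variance bound of Theorem 1, and hence (2), also holds for $\bar f_\psi$.*

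Appendix B proves this supplement. Theorem 1 does not depend on it.

## VI. Discussion

Table I compares the two arguments.

TABLE I: The steps of the two analyses.

| Task | Argument in [1] | This paper |
|---|---|---|
| Mass of the kernel | Mean volume of a typical cell | Eq. (5) |
| Bias | Factoring the mean of radius times volume | Derivative of (5) |
| Variance | Pairs of partitions and intersections of their cells | $K_\psi^2\le\lambda K_\psi$ |
| Convergence | Extreme value theorem [5] | $h\propto\psi^{-1/d}$ |

Changing the constant alone would not repair the argument in [1], for three reasons. First, it uses $\mathbb{E}[R_{max}|\theta(x)|]\le\mathbb{E}[R_{max}]\,\mathbb{E}|\theta(x)|$, which does not follow from the Cauchy-Schwarz inequality cited for it. Second, it takes the mean volume shared by two independent copies of $\theta(x)$ to be $|\mathcal{X}_U|/\psi^2$, whereas scaling makes this mean proportional to $1/\psi$. Third, it obtains $R_{max}\to0$ in probability, but needs convergence in mean. None of these steps occurs in our proof.

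Our ingredients are classical. Besides Gilbert's formula, differentiating a scaling law in the intensity is in the spirit of the Gamma-type results of Møller and Zuyev [11]. The identity in Proposition 2 is the usual relation between the cell at a fixed point and the typical cell [12]. Appendix A follows the textbook analysis of kernel estimators [13], and the convexity in Appendix B is familiar from the theory of chord lengths [14]. What we add is their use to obtain the bounds claimed for `IKDE`.

Like the theorem in [1], ours concerns the data independent kernel, averaged over all partitions. It does not cover the data dependent versions or a finite ensemble. Our comments refer to the conference paper; we have not examined its journal extension [2]. The anomaly detection results of [1] are unaffected, because a constant factor does not change a ranking.

## VII. Conclusions

Once its kernel has mass one, `IKDE` satisfies the bias and variance bounds stated in [1], and it is consistent off the boundary of the support. With the printed constant it still satisfies the variance bound, but it estimates $c_d\rho_Y$. The mass and the bandwidth of the kernel both come from the single scaling identity (5).

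## Appendix

### A. Proof of Theorem 1

*Proof.* Write $m(x)=\mathbb{E}\hat f_\psi(x|Y)=\int K_\psi(x,y)\rho_Y(y)\,dy$. Independence and $0\le K_\psi\le\lambda$ give
$$Var[\hat f_\psi(x|Y)]\le\frac1{|Y|}\int K_\psi(x,y)^2\rho_Y(y)\,dy\le\frac{\lambda}{|Y|}\,m(x).\tag{6}$$
For $x\in\mathcal{X}_Y$ and every $y\in\mathbb{R}^d$,
$$\rho_Y(y)\le\rho_Y(x)+L_Y\|y-x\|,\tag{7}$$
since the left side is zero outside $\mathcal{X}_Y$. Integrating against $K_\psi(x,\cdot)$ and using Proposition 1 gives $m(x)\le\rho_Y(x)+2L_Yh$. Together with (6), this proves both bounds. Proposition 2 then gives (1) and (2).

If $x\notin\partial\mathcal{X}_Y$, then $\rho_Y$ is Lipschitz near $x$, and by (7) it grows at most linearly. So there is a finite $L_x$ with $|\rho_Y(y)-\rho_Y(x)|\le L_x\|y-x\|$ for all $y$. Proposition 1 gives
$$|m(x)-\rho_Y(x)|\le2L_xh.\tag{8}$$
If $\rho_Y$ is $L_Y$-Lipschitz on $\mathbb{R}^d$, then (8) holds at every $x$ with $L_x=L_Y$.

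In the stated limit, $h\to0$ and $\lambda/|Y|\to0$. The bias vanishes by (8). The variance vanishes by (6), because the bounds above keep $m(x)$ bounded at each $x\in\mathbb{R}^d$. □

### B. Proof of Proposition 3

*Proof.* We first check that $c_d\le1+d/2$. For $d\ge2$ this follows from Lemma 1. For $d=1$, we have $W=a+b$ when $z$ and $y-z$ have the same sign, and $W=\max(a,b)$ otherwise. Each case carries half of the measure $da\,db$, so $c_1=(1+2)/2=3/2$.

Fix a unit vector $e$ and put $k(r)=\kappa_\psi(0,re)$. Write $u\sim v$ when $u$ and $v$ share a cell. Cells are convex and $\Pi$ is stationary, so for $r\ge0$ and $s>0$,
$$k(r)-k(r+s)=P\big(0\sim re,\ re\not\sim(r+s)e\big)=P\big(-re\sim0,\ 0\not\sim se\big).$$
The last probability is nonincreasing in $r$, again because cells are convex. Hence $k$ is nonincreasing and convex. Also $k(0)=1$, and $k(\infty)=0$ by Lemma 1.

Convexity gives $-rk'(r)\le1-k(r)$ almost everywhere. Using $k(r)^2=-2\int_r^\infty kk'$ and Tonelli's theorem, we get for $p>0$
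$$\frac p2\int_0^\infty r^{p-1}k^2\,dr=-\int_0^\infty r^pkk'\,dr\le\int_0^\infty r^{p-1}k(1-k)\,dr.$$
Thus $(1+p/2)\int_0^\infty r^{p-1}k^2\,dr\le\int_0^\infty r^{p-1}k\,dr$. Take $p=d+j$ with $j\in\{0,1\}$, so that $1+p/2\ge c_d$. In polar coordinates this yields
$$\lambda\int\|y-x\|^j\kappa_\psi(x,y)^2\,dy\le\int\|y-x\|^jK_\psi(x,y)\,dy.$$
Finally, (7) and Proposition 1 give
$$Var[\bar f_\psi(x|Y)]\le\frac{\lambda^2}{|Y|}\int\kappa_\psi(x,y)^2\rho_Y(y)\,dy\le\frac{\lambda}{|Y|}\big(\rho_Y(x)+2L_Yh\big).\qquad\square$$
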